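# EVALUATING AGENTS ON A DEADLINE: WHAT TO RESERVE, WHEN TO RUN, AND WHAT IT COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stopping agent runs early saves tokens, but an evaluator learns whether stopping was safe only after some runs have finished. How much can it save when it has a deadline? We study runs of at most $T$ stages over a finite alphabet, with unit time and unit cost per stage, unlimited parallelism, and no copying of runs. On every agent, the evaluator must finish by time $T+\Delta$ and match the worst-case error of $n$ complete runs. For unbiased evaluators and $n\to\infty$, we determine the least cost exactly, for every agent and every $\Delta$, as the value of a convex program. Up to a factor $O(\log(2+d))$, where $d=\min\{\Delta,(T-\Delta)_+\}$, this cost is the cost without a deadline plus an explicit term that depends only on run lengths and on how early they can be foreseen. One evaluator with no prior knowledge attains this bound on every agent. For alphabets with at least $\log_2T$ letters, the logarithmic factor is unavoidable for any single evaluator. When all runs take $T$ stages, we also prove a trade-off for every $n$ that covers biased evaluators and perfect outcome predictors: tokens plus time, each relative to full evaluation, is at least $2-2/\sqrt n$.

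## 1 INTRODUCTION

Evaluating an AI agent consumes tokens and wall-clock time. The ACES framework (Anonymous, 2026) asks whether both can be reduced without losing accuracy. It learns an outcome predictor from completed runs, stops later runs at random, and corrects the estimate by inverse-probability weighting. Its theory gives unbiasedness, asymptotic normality, and a criterion for when stopping lowers variance at a given cost.

That theory has one resource, which is appropriate when runs are executed one after another. Under parallel execution the two resources separate. Full evaluation takes the time of one run, whereas an evaluator that waits for a first batch before planning a second can take twice as long.

A good predictor does not remove this tension. Until long runs have finished, the evaluator cannot exclude that its predictor is wrong about them. If the error comes to light shortly before the deadline, it is too late to start replacements. The evaluator must therefore keep a *reserve* of partly executed runs, and it pays for them even when the predictor is right.

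We determine the size of this reserve and the resulting trade-off between time and tokens. Our contributions are as follows.

- **The exact trade-off.** Among unbiased evaluators that are accurate on all agents, the least asymptotic cost on a given agent is the value of a convex program (Theorem 1).
- **An explicit formula and an evaluator that attains it.** Up to a logarithmic factor, the deadline adds a term that involves run lengths and no outcomes. The bound is attained asymptotically without historical data (Theorem 2).
- **The sharp price of not knowing the agent.** For large enough alphabets, the best factor that one evaluator can guarantee on all agents has order $\log(2+\min\{\Delta,(T-\Delta)_+\})$. It is bounded for one pass and for two passes, and grows in between (Theorems 2 and 3).
- **A limit on saving both resources.** For runs of fixed length, saving a given fraction of the tokens requires essentially the same fraction of extra time, whatever the predictor or estimator (Propositions 1 and 2).

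## 2 PROBLEM SETUP: EVALUATION ON A DEADLINE

**Runs.** Fix a horizon $T\ge1$ and a finite nonempty alphabet $\mathcal A$. A *run* is a string of $L-1$ letters followed by a verdict $Y\in\{0,1\}$, where $1\le L\le T$. The first letter may name the task, and later letters may record blocks of tokens and tool outputs. Let $H_t$ be the first $t$ symbols, or the whole run if $t\ge L$. The unfinished prefixes form the set $\mathcal H=\bigcup_{t<T}\mathcal A^t$. For $h\in\mathcal H$, write $|h|$ for its length, $h^{(k)}$ for $h$ with its last $k$ letters removed, and $h^-=h^{(1)}$.

An *agent* is any probability law $P$ on runs. The target is $\mu(P)=\mathbb E_PY$. We write $R\sim_tP$ if $H_t$ has the same law under $R$ and $P$.

**Evaluators.** Fix an integer $\Delta\ge0$ and the deadline $D=T+\Delta$. In each step $s=1,\dots,D$, the evaluator chooses a set of unfinished runs, possibly including fresh ones, and extends each by one symbol. The choice may use all earlier observations and private randomness. Runs are independent draws from $P$. They may be paused and resumed, but not copied. Each evaluator has some finite bound on the number of runs it starts. Its cost, $\operatorname{cost}_P$, is the expected number of extensions.

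An evaluator is **$n$-accurate** if its output satisfies
$$\mathbb E_R\widehat\mu=\mu(R),\qquad \operatorname{Var}_R(\widehat\mu)\le\frac1{4n}\qquad\text{for every agent }R.$$
Full evaluation of $n$ runs is $n$-accurate, takes time $T$, and costs $n\,\mathbb E_PL$. Our main object is
$$W_\Delta(P)=\lim_{n\to\infty}\frac1n\inf\{\operatorname{cost}_P:\ n\text{-accurate evaluators with deadline }T+\Delta\}.$$
The infimum allows an evaluator built from a perfect model of $P$, provided that it stays accurate when the model is wrong.

**Designs.** Let $P(h)$ be the probability that a run begins with $h$, let $p(h)=\mathbb E_P[Y\mid h]$, and put
$$v_P(h)=\sum_zP(hz)\{p(hz)-p(h)\}^2,$$
where $z$ ranges over next symbols. A *design* is a function $m:\mathcal H\to[0,\infty)$ with $m(h)\le m(h^-)$. It describes extending about $nP(h)m(h)$ runs from $h$. Its normalized cost and variance are
$$K_P(m)=\sum_hP(h)m(h),\qquad V_P(m)=\sum_h\frac{v_P(h)}{m(h)},$$
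with $0/0=0$. The cost without a deadline is
$$W^*(P)=\inf\{K_P(m):V_P(m)\le1/4\}\le T.$$
This is the oracle problem of ACES, stated for a target variance, with the best predictor, a free number of tasks, and no probability floor.

**Schedules.** A *schedule* is a family of finite nonnegative functions $y_0,\dots,y_D$ on $\mathcal H$ with $y_0=0$ and
$$y_{s-1}(h)\le y_s(h),\qquad y_s(h)\le y_{s-1}(h^-)\quad(h\ne\varnothing).\tag{1}$$
Here $y_s(h)$ counts, in the units of a design, the runs extended from $h$ by step $s$. Each $y_s$ is a design, and sums of schedules are schedules. The design $m$ *delayed by $\sigma$* is the schedule $m(h)\mathbf 1\{|h|<s-\sigma\}$.

The runs that can still be extended from $h$ before the deadline are counted by
$$\bar y_s(h)=\begin{cases}y_s(h^{(D-s)}),&|h|\ge D-s,\\ \infty,&|h|<D-s.\end{cases}$$
Iterating (1) gives $y_D\le\bar y_s$.

## 3 EVALUATION WITH A RESERVE

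Our evaluator sends a small pilot ahead at full speed. After $s-1$ steps, the pilot has estimated the law of $H_{s-1}$. We therefore describe the evaluator by a *rule*: a uniformly bounded family of schedules $y^R$, one for each agent $R$, such that $y^R_s$ depends on $R$ only through the law of $H_{s-1}$. A rule is *safe* if $V_R(y^R_D)\le1/4$ for every $R$.

Fix $\eta\in(0,1]$ and put
$$d=\min\{\Delta,(T-\Delta)_+\},\qquad \ell=2+\log_2(1+d).$$

### 3.1 What to Reserve

For an agent $R$ and $0\le j<T-\Delta$, define
$$\pi_j=R(L>j+\Delta\mid H_j),\qquad a_j=\mathbb E_R\sqrt{\pi_j},\qquad G_\Delta(R)=\sum_{j=0}^{T-\Delta-1}a_j^2.\tag{2}$$
The sum is zero if $\Delta\ge T$. A run that trails the pilot by $\Delta$ steps and ends within $\Delta$ further stages can safely be paused, because there will be time to finish it later. The quantity $\pi_j$ is the chance that it does not end so soon.

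Given $1\le J\le T-\Delta$, let $B=\lceil\frac12\log_2J\rceil$ and round $a_j$ upward as follows:
$$b(j)=\min\{B,\lfloor\log_2(a_0/a_j)\rfloor\},\qquad\alpha_j=a_02^{-b(j)}.$$
Take $b(j)=B$ if $a_j=0$. The reserve is the design
$$x(H_j)=32\ell\min_{0\le i\le\min\{j,J-1\}}\alpha_i\sqrt{\pi_i},\tag{3}$$
set to zero on prefixes of probability zero. Its value at depth $j$ depends only on the law of $H_{j+\Delta}$.

### 3.2 When to Run

For each $R$, fix a positive design $m_R$ with $V_R(m_R)\le1/8$ and $K_R(m_R)\le2W^*(R)+\eta$. The rule depends on the available time.

**(i) $\Delta\ge T$.** Choose a design with variance at most $1/4$ and cost at most $W^*(R)+\eta$, and delay it by $T$.

**(ii) $T/4<\Delta<T$.** Take $J=T-\Delta$. Through step $T$, run $x$ delayed by $\Delta$. The pilot has then finished. For $s>T$, put
$$y_s(h)=\max\bigl\{y_T(h),\ \min\{m_R(h),y_{s-1}(h^-)\}\bigr\},\tag{4}$$
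reading $y_{s-1}(h^-)$ as $\infty$ when $h=\varnothing$.

**(iii) $\Delta\le T/4$.** Take $J=\Delta+1$, $r=\lfloor T/2\rfloor$, and $F_j=R(L>j)$. Thin the reserve further to
$$\tilde x(h)=\min\{x(h),\,16F_{\min\{|h|,r\}}\}.$$
Using only the law of $H_r$, choose an agent $R^\circ\sim_rR$ and a positive design $m^\circ$ with
$$V_{R^\circ}(m^\circ)\le\tfrac18,\qquad K_{R^\circ}(m^\circ)\le2\inf_{R'\sim_rR}W^*(R')+\eta.$$
The schedule is the sum of $\tilde x$ delayed by $\Delta$ and $m^\circ\mathbf 1\{|h|<r\}$ delayed by $r$. The first part covers the long runs. The second starts halfway through and covers the short ones.

### 3.3 How to Estimate

Any safe rule can be executed as follows. Let $\widehat P$ be the empirical law of $\lceil\sqrt n\rceil$ pilot runs, and use the schedule
$$y_s(h)=(1+\eta)y_s^{\widehat P}(h)+\eta\mathbf 1\{|h|<s\}.$$
Let $A$ be a deterministic upper bound on its entries. Give each of $N=\lceil An\rceil$ further runs an independent ticket $\xi$, uniform on $(0,A)$. In step $s$, extend a run standing at $h$ if $\xi\le y_s(h)$.

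Write $m=y_D$. Let $\widehat p$ be the conditional mean of $Y$ under $\widehat P$, set to $1/2$ on unseen unfinished prefixes and to $Y$ on complete runs. The estimate is the average of the $N$ scores
$$\psi=\widehat p(\varnothing)+\sum_{t<L}\frac{A\,\mathbf 1\{\xi\le m(H_t)\}}{m(H_t)}\{\widehat p(H_{t+1})-\widehat p(H_t)\}.\tag{5}$$
This is the ACES score. Its predictor is needed only at the end, after the pilot has finished.

## 4 THEORETICAL INVESTIGATION

All results use the model of Section 2. Limits in $n$ keep $T$, $\Delta$ and $\mathcal A$ fixed. Proofs are in Appendix C.

**Theorem 1 (Exact cost of a deadline).** *For every $P$ and $\Delta\ge0$, the limit $W_\Delta(P)$ exists and is the value of the convex program*
$$\inf_{\text{schedules }y}K_P(y_D)\quad\text{subject to}\quad V_R(\bar y_s)\le\tfrac14\ \text{ for all }1\le s\le D\text{ and }R\sim_{s-1}P.\tag{6}$$
*For every $n$, every $n$-accurate evaluator has $\operatorname{cost}_P\ge nW_\Delta(P)$.*

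The constraint says that, at each step, the runs that can still be finished must suffice for every agent not yet ruled out. The next result makes the value explicit.

**Theorem 2 (Explicit cost and a universal evaluator).** *For every $P$ and $\Delta\ge0$,*
$$\max\{W^*(P),G_\Delta(P)\}\le W_\Delta(P)\le2W^*(P)+120\,\ell\,G_\Delta(P).\tag{7}$$
*For every $\varepsilon>0$, one sequence of evaluators, $n$-accurate for all large $n$ and independent of $P$, satisfies*
$$\limsup_{n\to\infty}\frac{\operatorname{cost}_P}n\le2W^*(P)+120\,\ell\,G_\Delta(P)+\varepsilon\le121\,\ell\,W_\Delta(P)+\varepsilon$$
*for every $P$. If $\Delta\ge T$, then $W_\Delta=W^*$ and the bound improves to $W^*(P)+\varepsilon$.*

The term $G_\Delta$ does not involve $Y$, so no improvement in outcome prediction can reduce it. Let $L'$ be an independent copy of $L$. Since $\sqrt{\pi_j}\ge\pi_j$,
$$G_\Delta(P)\ge\sum_{j=\Delta}^{T-1}P(L>j)^2=\mathbb E\bigl(\min\{L,L'\}-\Delta\bigr)_+,\tag{8}$$
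with equality at $\Delta=0$. With no extra time, the least cost is therefore within universal constant factors of $W^*(P)+\mathbb E\min\{L,L'\}$.

For intermediate deadlines, the factor $\ell$ in the universal guarantee is necessary.

**Theorem 3 (Price of not knowing the agent).** *Suppose $d\ge17$, put $M=\lfloor\log_{16}(d-1)\rfloor$, and suppose $|\mathcal A|\ge M$. There are agents $P_1,\dots,P_M$ with $W_\Delta(P_k)>0$ such that, for every $n$, every $n$-accurate evaluator satisfies*
$$\operatorname{cost}_{P_k}\ge\frac M{74}\,n\,W_\Delta(P_k)\qquad\text{for some }k.$$

Some benchmarks give each run a fixed time allowance and grade it at the end. In that case the program simplifies to the ACES oracle problem with one added constraint.

**Proposition 1 (Runs of fixed length).** *If $P(L=T)=1$ and $\Delta<T$, then*
$$W_\Delta(P)=\inf\Bigl\{K_P(m):\ m\text{ a design},\ V_P(m)\le\tfrac14,\ \mathbb E_P\frac1{m(H_{T-\Delta-1})}\le1\Bigr\}.$$
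*Consequently $\max\{W^*,T-\Delta\}\le W_\Delta\le W^*+T-\Delta$. If $Y$ is determined by $H_{T-\Delta}$, then $W_\Delta=T-\Delta$.*

Allowing bias does not remove the need for a reserve.

**Proposition 2 (Arbitrary estimators).** *Suppose an evaluator with deadline $T+\Delta$ has mean squared error at most $1/(4n)$ on every agent. Then, for every $P$,*
$$\operatorname{cost}_P\ge\sum_{j=\Delta}^{T-1}\bigl(\sqrt n\,P(L>j)-1\bigr)_+^2.$$
*In particular, if $P(L=T)=1$, then*
$$\frac{\operatorname{cost}_P}{nT}+\frac DT\ge2-\frac2{\sqrt n}.\tag{9}$$

**Remark 1 (Scope).** The lower bounds hold for every $n$ and remain true with limited parallelism. They require both the deadline and the accuracy guarantee to hold on all agents. They therefore do not contradict savings in sequential time, or savings by an evaluator that may overrun when its predictor fails. The upper bounds are asymptotic, and the sample size they need depends on the number of prefixes. The letters may be any finite summaries of the execution so far. We have not optimized constants and report no experiments.

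## 5 WORKED EXAMPLES

### 5.1 When does earlier outcome information help?

Suppose all runs have length $T$, and the verdict is a fair coin revealed by letter $t_0<T$. All other letters are fixed. Then $W^*=t_0$, and Theorem 2 and Proposition 1 give
$$W_\Delta=\max\{t_0,\,T-\Delta\}.$$
The ACES experiments show that earlier information makes stopping more valuable. Under a deadline, the benefit in this example ends at stage $T-\Delta$.

An agent that always fails at stage $T$ has $W^*=0$ and $W_\Delta=T-\Delta$ for $\Delta<T$. Thus $2T$, the time taken by two consecutive batches, is the smallest deadline that is free for every agent.

### 5.2 When do variable run lengths help?

Suppose $F_j=P(L>j)=(1+j)^{-\beta}$ for $j<T$, with $1/2<\beta<1$ and arbitrary outcomes. Full evaluation costs order $T^{1-\beta}$ per run, while $G_0\le\sum_j(1+j)^{-2\beta}$ is bounded in $T$.

Choose $\gamma<1$ with $\beta(1+\gamma)>1$, and let $m(h)=F_{|h|}^\gamma/(1-\gamma)$. This design has bounded cost. Since $P(F_{L-1}\le u)\le u$, we have $\mathbb EF_{L-1}^{-\gamma}\le1/(1-\gamma)$, so Lemma 1 below gives $V_P(m)\le1/4$. By Theorem 2, $W_0$ is bounded in $T$. Heavy tails therefore permit arbitrarily large savings with no extra time.

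## A PROCEDURE

**Algorithm 1.** Input: $T$, $\Delta$, $n$, $\eta$.

1. Create the pilot runs and the $N$ ticketed runs. Execute nothing yet.
2. For $s=1,\dots,T+\Delta$:
   - Compute $y_s$ from the pilot's empirical law of $H_{s-1}$, as in Sections 3.2 and 3.3.
   - Extend every unfinished pilot run.
   - Extend every unfinished ticketed run whose prefix $h$ satisfies $\xi\le y_s(h)$.
3. Fit $\widehat p$ on the pilot and return the average of the scores (5).

## B CONNECTION TO EXISTING LITERATURE

**Task selection and early stopping.** Zrnic and Candès (2024) and Wu et al. (2026) choose which outcomes to acquire. Shi et al. (2026) stop runs whose outcomes look predictable. ACES combines the two decisions and is the source of our cost–variance problem. Its score belongs to the family of augmented inverse-probability estimators (Robins et al., 1994) and randomized truncations (Rhee and Glynn, 2015). We claim no novelty for the score or for the variance identity in Lemma 1.

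**Efficiency of adaptive designs.** Li and Simchi-Levi (2026) characterize efficiency in sequential experiments through average propensities, and Kluger and Bates (2026) give inference after several waves of sampling. Lemma 2 is an instance of the sequential Cramér–Rao inequality of Wolfowitz (1947). The Beta prior in Proposition 2 is that of Hodges and Lehmann (1950).

**Deadlines and parallel execution.** Glynn and Heidelberger (1991) study bias in parallel simulation under a time limit. Wang et al. (2024) compare the completion times of biased and unbiased estimators. Perchet et al. (2016) limit the number of batches in a bandit problem. The closest formulation is that of Thananjeyan et al. (2021), who minimize the cost of best-arm identification under a deadline. In these bandit models a sample occupies one round, whereas here it spans many steps and may be paused. Theorem 3 resembles the logarithmic price of universal restart schedules (Luby et al., 1993). To our knowledge, the trade-off in Theorems 1–3 has not been determined before.

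## C PROOFS OF THE MAIN RESULTS

### C.1 Three lemmas

**Lemma 1 (Variance identity).** *Let $m:\mathcal H\to[0,\infty]$ be nonincreasing along paths and positive wherever $P(h)>0$. Put $w_t=1/m(H_t)$ and $w_{-1}=0$. For every $f:\mathcal H\to[0,1]$,*
$$V_P(m)\le\mathbb E_P\sum_{t<L}(w_t-w_{t-1})\{Y-f(H_t)\}^2,$$
*with equality for $f=p$. In particular, $V_P(m)\le\frac14\mathbb E_Pw_{L-1}$.*

*Proof.* Let $\delta_t=p(H_{t+1})-p(H_t)$. Then $V_P(m)=\mathbb E\sum_{t<L}w_t\delta_t^2$ and $\mathbb E[\sum_{u\ge t}\delta_u^2\mid H_t]=\operatorname{Var}(Y\mid H_t)$. Summation by parts gives the equality. The weights $w_t-w_{t-1}$ are nonnegative and determined by $H_t$, so any other $f$ can only increase the sum. Taking $f=1/2$ gives the last claim. □

For an evaluator, let $N_s(h)$ count its extensions from $h$ in the first $s$ steps. Define
$$y^P_s(h)=\frac{\mathbb E_PN_s(h)}{nP(h)},$$
with value zero if $P(h)=0$. Only runs that arrived at $hz$ by step $s-1$ can be extended from it by step $s$. Their expected number is $P(z\mid h)\,\mathbb E_PN_{s-1}(h)$. Hence $y^P$ is a schedule, and $\operatorname{cost}_P=nK_P(y_D^P)$.

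**Lemma 2 (Information bound).** *An $n$-accurate evaluator has $V_P(y_D^P)\le1/4$ for every $P$. If $R\sim_{s-1}P$, then $y^R_s=y^P_s$.*

*Proof.* Put $m=y^P_D$ and $g=1/(m+\iota)$ with $\iota>0$. For small $|\theta|$, define an agent by
$$P_\theta(z\mid h)=P(z\mid h)\bigl[1+\theta g(h)\{p(hz)-p(h)\}\bigr].$$
The derivative of $\mu(P_\theta)$ at zero is $\sum_hg(h)v_P(h)$.

The likelihood score of the transcript is the sum of $g(h)\{p(hz)-p(h)\}$ over all extensions. These terms are martingale differences, so the score has variance $n\sum_hm(h)g(h)^2v_P(h)\le n\sum_hg(h)v_P(h)$. There are finitely many transcripts, so we may differentiate the unbiasedness identity. Cauchy–Schwarz gives
$$\Bigl(\sum_hg(h)v_P(h)\Bigr)^2\le\frac1{4n}\cdot n\sum_hg(h)v_P(h).$$
Letting $\iota\downarrow0$ proves the first claim.

Decisions through step $s$ use at most $s-1$ symbols of each run. Thus $N_s(h)$ has the same law under $P$ and $R$. It vanishes for $|h|\ge s$, and $P(h)=R(h)$ for $|h|<s$. This proves the second claim. □

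**Lemma 3 (Executing a rule).** *For a safe rule, the evaluator of Section 3.3 is $n$-accurate for all large $n$, and*
$$\operatorname{cost}_P/n\le(1+\eta)\,\mathbb EK_P(y_D^{\widehat P})+\eta T+o(1).$$

*Proof.* Each $y_s$ is known in time for step $s$. By (1) and induction on $s$, a run whose path contains $h$ has been extended from $h$ by step $s$ exactly when $\xi\le y_s(h)$. So every nonzero term of (5) is observed.

Condition on the pilot. Then $m\ge\eta$ and $\widehat p$ are fixed, and the scores are i.i.d. Averaging over $\xi$ makes (5) telescope to $Y$, which proves unbiasedness.

If the run had law $\widehat P$, the terms in (5) would be orthogonal, and
$$\mathbb E\{\psi-\widehat p(\varnothing)\}^2=AV_{\widehat P}(m)\le\frac A{4(1+\eta)}.$$
Since $|\psi-\widehat p(\varnothing)|\le TA/\eta$, changing the law to $P$ adds at most $(TA/\eta)^2\operatorname{TV}(P,\widehat P)$. Therefore
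$$n\operatorname{Var}_P(\widehat\mu)\le\frac1{4(1+\eta)}+\frac{T^2A}{\eta^2}\,\mathbb E\operatorname{TV}(P,\widehat P).$$
The last term tends to zero uniformly in $P$, because there are finitely many possible runs. The cost is at most $T\lceil\sqrt n\rceil+(N/A)\,\mathbb EK_P(m)$, which gives the stated bound. □

### C.2 Proof of Theorem 1

The program is convex because $u\mapsto1/u$ is convex. The schedule $\mathbf 1\{|h|<s\}$ is feasible.

*Lower bound.* Take an $n$-accurate evaluator and $R\sim_{s-1}P$. By Lemma 2, $y_D^R\le\bar y^R_s=\bar y^P_s$. Hence $V_R(\bar y_s^P)\le V_R(y^R_D)\le1/4$. Thus $y^P$ is feasible for (6), with objective $\operatorname{cost}_P/n$.

*Upper bound.* Let $y$ be feasible, and put $y^+_s=(1+\eta)y_s+\eta\mathbf 1\{|h|<s\}$. Choose $A_0\ge\max y^+$ so large that
$$c:=\frac1{4(1+\eta)}+\frac1{4A_0}<\frac14.$$
We build a rule that follows $y^+$ until the agent departs from $P$, and then runs everything.

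Fix $\kappa>0$. Given $R$, let $\sigma$ be the first $s\in\{1,\dots,D\}$ at which the laws of $H_s$ under $R$ and $P$ differ by more than $\kappa$ in total variation. Put $\sigma=D$ if there is none. Define $y^R_s=y^+_s$ for $s\le\sigma$. For $s>\sigma$, put
$$y^R_s(\varnothing)=A_0,\qquad y^R_s(h)=y^R_{s-1}(h^-).$$
This is a rule, and $y_D^R=\min\{A_0,\bar y^+_\sigma\}\ge y_D^+\ge\eta$.

Let $R'$ draw $H_{\sigma-1}$ from $P$ and continue according to $R$, arbitrarily after prefixes that are null under $R$. Then $R'\sim_{\sigma-1}P$ and $\operatorname{TV}(R,R')\le\kappa$. Feasibility of $y$ and the bound $\sum_hv_{R'}(h)\le1/4$ give
$$V_{R'}(y_D^R)\le\frac{V_{R'}(\bar y_\sigma)}{1+\eta}+\frac1{4A_0}\le c.$$

Each $v_R(h)$ is a signed sum of terms $R(u,Y=1)^2/R(u)$, where $R(u,Y=1)$ is the probability of beginning with $u$ and succeeding. These terms extend continuously by zero at $R(u)=0$. Hence $v_R(h)$ is uniformly continuous in $R$. Since $y^R_D\ge\eta$, a small enough $\kappa$ gives $V_R(y_D^R)\le1/4$ for all $R$. The rule is safe.

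Under $P$, we have $y_D^{\widehat P}=y^+_D$ with probability tending to one. Lemma 3 bounds the limiting normalized cost by $(1+\eta)\{(1+\eta)K_P(y_D)+\eta T\}+\eta T$. Let $\eta\downarrow0$ and take the infimum over $y$. □

### C.3 Proof of Theorem 2

*Lower bound.* Let $y$ be feasible for (6), and put $m=y_D$. The constraint with $s=D$ and $R=P$ gives $K_P(m)\ge W^*(P)$.

Fix $j<T-\Delta$ and put $s=j+\Delta+1$. Let $R$ follow $P$ through stage $j+\Delta$, pad each unfinished run with a fixed letter to length $T-1$, and end it with a fair coin. Then $R\sim_{s-1}P$. At prefixes $h$ of length $T-1$ we have $v_R(h)=R(h)/4$, and $h^{(D-s)}$ has length $j$. The constraint and $y_s\le m$ therefore give
$$\mathbb E_P\Bigl[\frac{\pi_j}{m(H_j)};\,L>j\Bigr]\le1.\tag{10}$$
By Cauchy–Schwarz, $a_j^2\le\mathbb E_P[m(H_j);L>j]$. Summing over $j$ gives $G_\Delta(P)\le K_P(m)$.

The upper bound rests on the following property of the reserve.

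**Lemma 4 (The reserve).** *If $B+1\le\ell$, the design (3) satisfies*
$$\sum_{j<J}\mathbb E_R[x(H_j);L>j]\le96\,\ell\,G_\Delta(R),\qquad\mathbb E_R\Bigl[\frac1{x(H_{L-1-\Delta})};\,L>\Delta\Bigr]\le\frac1{16}.$$

*Proof.* Both claims are trivial if $a_0=0$, so assume $a_0>0$. Since $\mathbb E[\pi_{j+1}\mid H_j]\le\pi_j$, Jensen's inequality shows that $a_j$ is nonincreasing. The indices with a given value of $b(j)$ thus form an interval, and there are at most $\ell$ such blocks.

We always have $a_j\le\alpha_j$. If $b(j)<B$, then $\alpha_j\le2a_j$. If $b(j)=B$, then $\alpha_j^2\le a_0^2/J$. Consequently
$$\sum_{j<J}\mathbb E[x(H_j);L>j]\le32\ell\sum_{j<J}\alpha_ja_j\le32\ell\,(2G_\Delta+a_0^2)\le96\,\ell\,G_\Delta.$$

For the second claim, take a block with first index $i_0$. Let $Z$ be the maximum of $\pi_i^{-1/2}$ over indices $i$ in the block with $L>i+\Delta$, and let $Z=0$ if there are none. For $u>0$, let $\tau$ be the first index in the block with $\pi_\tau<u^{-2}$.

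If $Z>u$, then $\tau$ exists and $L>\tau+\Delta$. Since $\tau$ is a stopping time, this event has conditional probability at most $u^{-2}$ given $H_{i_0}$. Also, $Z>0$ requires $L>i_0+\Delta$. Therefore
$$\mathbb E[Z\mid H_{i_0}]\le\int_0^\infty\min\{\pi_{i_0},u^{-2}\}\,du=2\sqrt{\pi_{i_0}},$$
and $\mathbb EZ\le2a_{i_0}\le2\alpha_{i_0}$.

On $\{L>\Delta\}$, the quantity $1/x(H_{L-1-\Delta})$ is at most the sum over blocks of $Z/(32\ell\alpha_{i_0})$. Its expectation is at most $2\ell/(32\ell)=1/16$. □

We now check that the rules of Section 3.2 are safe and bound their costs. They are uniformly bounded, because $x\le32\ell$ and every design satisfies $m\le m(\varnothing)\le K_R(m)$.

*Case (i).* Nothing is executed before step $T+1$, when the whole law is available. The rule is safe and costs at most $W^*(R)+\eta$.

*Case (ii).* Here $J\le3d\le(1+d)^2$, so $B+1\le\ell$. Through step $T$, the value $x(h)$ is used only when $|h|+\Delta\le s-1$, so it depends only on the law of $H_{s-1}$. Induction on $s$ shows that (4) preserves (1) and that
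$$\min\{m_R,\bar y_T\}\le y_D\le y_T+m_R.$$
We have $\bar y_T(h)=x(h^{(\Delta)})$ for $|h|\ge\Delta$, and $\bar y_T(h)=\infty$ otherwise. Lemmas 1 and 4 give $V_R(\bar y_T)\le1/64$. Hence
$$V_R(y_D)\le V_R(m_R)+V_R(\bar y_T)<\tfrac14,\qquad K_R(y_D)\le2W^*(R)+96\,\ell\,G_\Delta(R)+\eta.$$

*Case (iii).* Here $J=d+1$, so again $B+1\le\ell$. Also $2\Delta\le r\le T-1$ and $2r\le D$. Each part of the schedule uses only information available by the preceding step, and
$$y_D=\tilde x+m^\circ\mathbf 1\{|h|<r\}.$$
This design is positive wherever $R(h)>0$. Apply Lemma 1 under $R$, taking for $f$ the conditional mean of $Y$ under $R^\circ$. Split the expectation according to whether $L\le r$.

Runs with $L\le r$ have the same probabilities under $R$ and $R^\circ$. If $r=0$, there are none. Otherwise, let $m'$ agree with $y_D$ at depths below $r$ and remain constant along each path thereafter. Then $m'\ge m^\circ$. By the equality case of Lemma 1 under $R^\circ$, these runs contribute at most
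$$V_{R^\circ}(m')\le V_{R^\circ}(m^\circ)\le\tfrac18.$$

A run with $L>r$ contributes at most
$$\frac1{\tilde x(H_{L-1})}\le\frac1{x(H_{L-1})}+\frac1{16F_r}.$$
For such a run, $L-1-\Delta\ge J-1$, so $x(H_{L-1})=x(H_{L-1-\Delta})$. By Lemma 4, these runs contribute at most $1/16+1/16$ in expectation. The rule is safe.

The part $m^\circ\mathbf 1\{|h|<r\}$ has the same cost under $R$ and $R^\circ$, namely at most $2W^*(R)+\eta$. At depths $j\le\Delta$, the design $\tilde x$ costs at most $96\,\ell\,G_\Delta$. At greater depths it costs at most
$$16\sum_{j=\Delta+1}^rF_j^2+16(T-1-r)F_r^2\le48\,G_\Delta.$$
This uses (8) and $T-1-r\le r\le2(r-\Delta)$. Since $\ell\ge2$, the total is at most $2W^*(R)+120\,\ell\,G_\Delta(R)+\eta$.

*Passing to the evaluator.* The function $G_\Delta$ is continuous, since
$$a_j=\sum_{|h|=j}\sqrt{P(h)\,P(h,\,L>j+\Delta)}.$$
The function $W^*(P)=\inf_{m>0}4K_P(m)V_P(m)$ is bounded and upper semicontinuous, being an infimum of continuous functions. For a bounded rule, $|K_P(y_D^{\widehat P})-K_{\widehat P}(y_D^{\widehat P})|$ is at most a constant times $\operatorname{TV}(P,\widehat P)$.

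Thus $\limsup_n\mathbb EK_P(y_D^{\widehat P})$ obeys the cost bounds above with $R=P$. Apply Lemma 3 and choose $\eta$ small. The choice is uniform in $P$ because $W^*,G_\Delta\le T$. □

### C.4 Proof of Theorem 3

Let $1,\dots,M$ be distinct letters, and write $i^t$ for the letter $i$ repeated $t$ times. Put $t_i=16^i$ and $q=1/t_M$. Then $t_M+1\le\Delta$ and $t_M+\Delta+1\le T$.

*The agents.* With probability $2^{-M}$, a run fails at once. With probability $2^{-i}$, it belongs to class $i$ and repeats the letter $i$. At stage $t_i+1$, a run of class $i$ fails with probability $1-q$. Otherwise it continues, and we call it *live*.

Under $P_k$, all live runs fail at stage $s_k=t_k+\Delta+1$. Under a further agent $R$, they continue to stage $T$ and end with a fair coin. Thus $P_k\sim_{s_k-1}R$. Also $W_\Delta(P_k)\ge a_0^2>0$.

*Each $P_k$ is cheap when known.* Put $u_i=12q\,2^{-i}2^{|i-k|}$. Let $m(i^t)=u_i$ for $1\le t\le t_k$, let $m(\varnothing)=\max_iu_i=3q2^k$, and let $m=0$ elsewhere. Let $y$ be $m$ delayed by $\Delta$. We check (6) for $R'\sim_{s-1}P_k$.

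If $s\le\Delta$, then $\bar y_s\equiv\infty$. If $s>s_k$, then $R'=P_k$ and $v_{R'}\equiv0$.

Otherwise put $j=s-1-\Delta\in[0,t_k]$. Under $R'$, every run that is not live has failed by stage $\Delta$. On a live run, $\bar y_s(H_{L-1})\ge m(H_j)\ge u_i$, where $i$ is its class. Lemma 1 with $f=0$ gives
$$V_{R'}(\bar y_s)\le\sum_i\frac{2^{-i}q}{u_i}=\frac1{12}\sum_i2^{-|i-k|}\le\frac14.$$
So $y$ is feasible. Since $qt_k\le1$, class $i$ costs at most $2\cdot2^{-i}u_i\min\{t_i,t_k\}$. The classes $i\le k$ contribute at most $48q4^k$, the classes $i>k$ at most $24q4^k$, and the empty prefix at most $2q4^k$. Hence
$$W_\Delta(P_k)\le74\,q\,4^k.\tag{11}$$

*No evaluator is cheap on all of them.* Fix an $n$-accurate evaluator. By Lemma 2,
$$z_k:=y^R_{s_k}(k^{t_k})=y^{P_k}_{s_k}(k^{t_k}).$$
Under $P_k$, the prefixes $k^1,\dots,k^{t_k}$ each have probability $2^{-k}$. Monotonicity along paths gives
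$$\operatorname{cost}_{P_k}/n\ge2^{-k}t_kz_k=8^kz_k.$$

Since $D-s_k=T-1-t_k$, we have $y^R_D(k^{T-1})\le z_k$. Also $v_R(k^{T-1})=2^{-k}q/4$. Lemma 2 under $R$ now gives
$$1\ge\sum_{k=1}^M\frac{2^{-k}q}{z_k}\ge\sum_{k=1}^M\frac{nq4^k}{\operatorname{cost}_{P_k}}.$$
Some $k$ therefore has $\operatorname{cost}_{P_k}\ge Mnq4^k$. Combining this with (11) proves the theorem. □

### C.5 Proof of Proposition 1

If $y$ is feasible for (6), then $m=y_D$ has $V_P(m)\le1/4$. The second constraint is (10) with $j=T-\Delta-1$.

Conversely, let $m$ satisfy both constraints, and let $y$ be $m$ delayed by $\Delta$. Take $R\sim_{s-1}P$. If $s>T$, then $R=P$ and $V_P(\bar y_s)\le V_P(m)$. If $s\le\Delta$, then $\bar y_s\equiv\infty$.

Otherwise put $j=s-1-\Delta\le T-\Delta-1$. Under $R$ we have $L>j$ almost surely, and $\bar y_s(H_{L-1})\ge m(H_j)$. Lemma 1 gives
$$V_R(\bar y_s)\le\frac14\,\mathbb E_P\frac1{m(H_j)}\le\frac14\,\mathbb E_P\frac1{m(H_{T-\Delta-1})}\le\frac14.$$
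Thus $y$ is feasible for (6), and the formula follows.

Here $G_\Delta=T-\Delta$, which gives the lower bound. Adding $\mathbf 1\{|h|<T-\Delta\}$ to any design with $V_P\le1/4$ makes it satisfy both constraints, which gives the upper bound. If $H_{T-\Delta}$ determines $Y$, then $v_P(h)=0$ for $|h|\ge T-\Delta$, and this indicator alone is feasible. □

### C.6 Proof of Proposition 2

Fix $0\le j<T-\Delta$ and put $q=P(L>j+\Delta)$. Let $S_j$ be the number of extensions from depth $j$ in the first $j+\Delta+1$ steps. It suffices to show that $\mathbb E_PS_j\ge\alpha^2$ whenever $\alpha:=q\sqrt n-1>0$.

Let $R_\theta$ follow $P$ through stage $j+\Delta$, pad the unfinished runs to length $T-1$, and end them with a Bernoulli$(\theta)$ verdict. Then $\mu(R_\theta)=\text{const}+q\theta$, and $S_j$ has the same law under $R_\theta$ as under $P$.

Draw these verdicts from an i.i.d. Bernoulli$(\theta)$ sequence, in order of completion. No such verdict is seen before the end of step $T$. Hence $S_j$ is determined by randomness independent of $\theta$ and of the sequence. Any run that reaches stage $T$ by the deadline is counted in $S_j$, so the evaluator sees at most the first $S_j$ verdicts.

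Give $\theta$ a Beta$(\alpha/2,\alpha/2)$ prior. The Bayes risk for $\theta$ from $k$ verdicts is $\alpha/\{4(\alpha+1)(\alpha+k)\}$. The accuracy guarantee and Jensen's inequality give
$$\frac1{4n}\ge\frac{q^2\alpha}{4(\alpha+1)(\alpha+\mathbb E_PS_j)}.$$
Since $nq^2=(\alpha+1)^2$, this says $\mathbb E_PS_j\ge\alpha^2$. Summing over $j$ proves the first claim.

If $L=T$ almost surely and $\Delta<T$, the bound is $(T-\Delta)(\sqrt n-1)^2$, which implies (9). For $\Delta\ge T$, inequality (9) is immediate. □
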